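\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\ran}{{\rm ran}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cW}{{\cal W}}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} #2\par\medskip}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{Which measurements determine almost every quantum state among states of bounded rank?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A POVM on $\C^d$ is rank-$r$ complete if it distinguishes almost every state of rank $r$ from all other states of rank at most $r$. We characterize this property for every POVM and every $r<d$ by a linear-algebra condition that can be tested in randomized polynomial time. When the condition fails, almost no state of rank $r$ is determined. We then classify the failures among POVMs that detect rank $r$, meaning that no nonzero complex matrix of rank at most $r$ is orthogonal to all POVM elements. There are only two: the POVM has exactly $r(2d-r)$ linearly independent elements, or $r=1$ and the POVM is real in some basis. No genericity is assumed of the measurement. For phase retrieval this implies that $2d+1$ or more vectors in $\C^d$, any $d$ of which are independent, determine almost every signal up to phase, unless the vectors are real in some basis up to scaling. The proof compares two ways of computing a characteristic number of the variety of low-rank matrices.
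\end{abstract}

\maketitle

\section{Introduction}

A density matrix of rank $r$ in dimension $d$ has $r(2d-r)-1$ real parameters. For small $r$, quantum-state tomography therefore needs far fewer than $d^2$ measurement outcomes. The saving is largest when the measurement is allowed to fail on a set of states of measure zero. For pure states, $2d$ outcomes are then necessary and sufficient~\cite{Flammia,Finkelstein}, whereas $4d-O(\log d)$ are needed to identify every pure state~\cite{HMW}. Having enough outcomes is no guarantee, however, and an experimenter needs to know whether one particular measurement works.

Most earlier results take one of two forms. Some concern measurements designed around a reconstruction formula~\cite{Flammia,Finkelstein,Goyeneche,BDK}. Others show that a generic measurement with enough outcomes works~\cite{BCE,KW,RWX,HRWX}, without saying which measurements are generic. For real signals and real measurement vectors, Fickus {\em et al.}\ characterized uniqueness for almost every signal~\cite{FMNW}. To our knowledge no such characterization was available over the complex numbers, even for pure states.

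Baldwin, Deutsch and Kalev~\cite{BDK} took up the question for states of bounded rank. They call a POVM rank-$r$ complete if it identifies almost every rank-$r$ state among states of rank at most $r$, and rank-$r$ strictly-complete if it does so among all states. Their Schur-complement method treats element-probing POVMs, which reveal individual entries of the density matrix. They point out that it does not extend to other POVMs.

Here we settle the question of rank-$r$ completeness for arbitrary POVMs. Theorem~1 gives a necessary and sufficient condition and an efficient randomized test. Its proof adapts the characterization of generic global rigidity due to Connelly~\cite{Connelly} and Gortler, Healy and Thurston~\cite{GHT}. The sufficiency half is also familiar from the theory of weakly defective varieties~\cite{CC}, and related tests for matrix completion appear in Refs.~\cite{SC,Stark}.

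Our main result, Theorem~2, lists the POVMs that fail the test, under the hypothesis that no nonzero complex matrix of rank at most $r$ is invisible to the measurement. Two causes of failure are classical. One is having a single outcome too few, as happens for position and momentum in Pauli's problem. The other is time reversal: a real measurement cannot tell $\psi$ from $\bar\psi$. Under the hypothesis there is no third cause, in any dimension or rank.

For pure states and rank-one POVM elements, the hypothesis is the complement property of Balan, Casazza and Edidin~\cite{BCE}. This property characterizes injectivity in real phase retrieval. In the complex case it is necessary for injectivity but not sufficient~\cite{BCMN}. Theorem~2 shows that it does imply uniqueness for almost every complex signal, apart from the two exceptions.

Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:test} proves the test and Sec.~\ref{sec:class} the classification. In Sec.~\ref{sec:noise} we compare the two notions of completeness for a slightly miscalibrated POVM. Section~\ref{sec:examples} gives explicit measurements, and Sec.~\ref{sec:concl} concludes.

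\section{Measurements on bounded-rank matrices}\label{sec:setup}

Throughout, $1\le r<d$ and $N_k=r(2k-r)$. Let $\{E_\mu\}$ be a POVM on $\C^d$ with finitely many outcomes. Write $V$ for the real span of its elements, $V_\C$ for their complex span, and $m=\dim V$. The identity $I$ belongs to $V$. We extend the Born rule to all complex $d\times d$ matrices,
\begin{equation}
\Phi(X)=\bigl(\tr(E_\mu X)\bigr)_\mu,\qquad \cW=\ker\Phi .
\end{equation}
The space $\cW$ is closed under taking adjoints.

A {\em twin} of a state $\rho$ is a state $\sigma\ne\rho$ of rank at most $r$ with $\Phi(\sigma)=\Phi(\rho)$. ``Almost every rank-$r$ state'' refers to Lebesgue measure on $U\in\C^{d\times r}$, where $\rho\propto UU^\dagger$.

\stm{Definition~1}{A POVM is {\em rank-$r$ complete} if almost every rank-$r$ state has no twin. It is {\em rank-$r$ strictly-complete} if almost every rank-$r$ state shares its probabilities with no other state of any rank.}

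Let $\cR$ be the variety of complex $d\times d$ matrices of rank at most $r$, not necessarily Hermitian. It is irreducible of dimension $N_d$. The matrices of rank exactly $r$ form its smooth locus, and the rest has codimension $2(d-r)+1$. A property holds for {\em general} $X\in\cR$ if it holds outside a proper algebraic subset. Such a property holds for almost every rank-$r$ state. Indeed, a polynomial that vanishes on all $UU^\dagger$ vanishes on $\cR$, because $U$ and $\bar U$ can be treated as independent variables.

\stm{Definition~2}{A POVM {\em detects rank $r$} if $\cW\cap\cR=\{0\}$. It is {\em real} if all its elements are real matrices in some orthonormal basis.}

For $r=1$, detection says that there are no nonzero vectors with $\bra{a}E_\mu\ket{b}=0$ for all $\mu$. Spaces of matrices with the detection property are known as $r$-generic~\cite{Eisenbud} or $r$-transitive~\cite{DMR}. A POVM is real exactly when it commutes with a time reversal, that is, an antiunitary $J$ with $J^2=I$.

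\section{Rank-$r$ complete POVMs}\label{sec:test}

\subsection{The block of a matrix}

For $X\in\cR$ define
\begin{align}
\Sigma(X)&=\{H\in V_\C:\ HX=XH=0\},\\
\cB(X)&=\{Z\in\C^{d\times d}:\ HZ=ZH=0\ \text{for all } H\in\Sigma(X)\}.
\end{align}
The elements of $\Sigma(X)$ play the part of equilibrium stresses in rigidity theory. Put
\begin{equation}
K(X)=\bigcap_{H\in\Sigma(X)}\ker H,\qquad K'(X)=\bigcap_{H\in\Sigma(X)}\ker H^\dagger .
\end{equation}
Then $\cB(X)$ consists of the matrices $Z$ with $\ran Z\subseteq K(X)$ and $\ran Z^\dagger\subseteq K'(X)$. We call it the {\em block} of $X$. It contains $X$.

At a matrix $X$ of rank $r$, the tangent space of $\cR$ is $\{AX+XA'\}$. Hence $\Sigma(X)$ is the annihilator of the image of the differential of $\Phi|_\cR$ at $X$.

Call $X$ {\em regular} if it has rank $r$, if $\dim\Sigma(X)$ is as small as possible, and if, subject to this, $\dim K(X)$ and $\dim K'(X)$ are as small as possible. General matrices are regular, and all three spaces vary smoothly on the regular set. For Hermitian $X$ we have $K(X)=K'(X)$. So at every regular $X$ these two spaces have the same dimension, which we denote by $c$. Clearly $r\le c\le d$.

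\stm{Lemma~1}{For general $X\in\cR$, every $Z\in\cR$ with $\Phi(Z)=\Phi(X)$ lies in $\cB(X)$.}

\pf For general $X$, the closure of $\Phi(\cR)$ is smooth at $\Phi(X)$, and its tangent space there is the image of the differential at $X$. The map $(A,A')\mapsto\Phi((I+A)Z(I+A'))$ takes values in this closure. Thus $\Phi(AZ+ZA')$ lies in that tangent space. Every $H\in\Sigma(X)$ therefore satisfies $\tr[H(AZ+ZA')]=0$ for all $A$ and $A'$, which means $HZ=ZH=0$.\epf

The next lemma is a form of the classical linearity of the fibers of a Gauss map, which is also the key step of Ref.~\cite{GHT}. We give a direct proof.

\stm{Lemma~2}{Let $X$ be regular and $\cB=\cB(X)$. Every regular $Z\in\cR\cap\cB$ has $\cB(Z)=\cB$. The map $\Phi:\cR\cap\cB\to\Phi(\cB)$ has surjective differential at $X$. In particular, $\dim\Phi(\cB)\le N_c$.}

\pf For $Z\in\cR\cap\cB$ we have $\Sigma(Z)\supseteq\Sigma(X)$, with equality if $Z$ is regular. This gives the first claim.

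For the second, let $H\in V_\C$ annihilate the tangent space of $\cR\cap\cB$ at $X$. We must show that $H$ annihilates $\cB$. Write $K=K(X)$ and $K'=K'(X)$. The tangent space consists of the matrices $AX+XA'$ with $\ran A\subseteq K$ and $\ran A'^\dagger\subseteq K'$. Hence $XH$ vanishes on $K$, and the range of $HX$ is orthogonal to $K'$. If $\{\Omega_i\}$ is a basis of $\Sigma(X)$, then $K^\perp=\sum_i\ran\Omega_i^\dagger$ and $K'^\perp=\sum_i\ran\Omega_i$. So there are matrices $A_i,A_i'$ with
\begin{equation}\label{eq:HX}
HX=\sum_i\Omega_iA_iX,\qquad XH=\sum_iXA_i'\Omega_i .
\end{equation}

Along the curve $X_i(t)=(I+tA_i)X(I+tA_i')$, choose a smooth family $\Omega_i(t)\in\Sigma(X_i(t))$ with $\Omega_i(0)=\Omega_i$. Its derivative $\dot\Omega_i\in V_\C$ at $t=0$ satisfies
\begin{equation}\label{eq:dot}
\dot\Omega_iX=-\Omega_iA_iX,\qquad X\dot\Omega_i=-XA_i'\Omega_i .
\end{equation}
By Eqs.~\eqref{eq:HX} and~\eqref{eq:dot}, $H+\sum_i\dot\Omega_i$ lies in $\Sigma(X)$, and so it annihilates $\cB$.

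It remains to see that each $\dot\Omega_i$ annihilates $\cB$. Extend $y\in K$ to a smooth family $y(t)\in K(X_i(t))$. Differentiating $\Omega_i(t)y(t)=0$ gives $\dot\Omega_iy=-\Omega_i\dot y$. Hence $y'^\dagger\dot\Omega_iy=0$ for all $y'\in K'$, as required.

Finally, $\cR\cap\cB$ is a copy of the $c\times c$ matrices of rank at most $r$, so it has dimension $N_c$.\epf

\subsection{A test for an arbitrary POVM}

\stm{Theorem~1}{For any POVM the following are equivalent.
\begin{enumerate}
\item[(i)] The POVM is rank-$r$ complete.
\item[(ii)] $\cW\cap\cB(X)=\{0\}$ for general $X\in\cR$.
\item[(iii)] For a general rank-$r$ state $\rho$, the common kernel of $\{H\in V:H\rho=0\}$ equals $\ran\rho$, and $\Phi$ is injective on the matrices supported on $\ran\rho$.
\end{enumerate}
If these conditions fail, then almost every rank-$r$ state has a twin.}

\pf We have $\dim\cB(X)=c^2=N_c+(c-r)^2$. By Lemma~2, condition (ii) forces $c=r$. It follows that (ii) and (iii) are equivalent. Lemma~1 shows that (ii) implies (i).

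Suppose that (ii) fails, and let $\rho$ be a general rank-$r$ state. We find a twin. If $c=r$, then $\cW$ contains a nonzero Hermitian matrix $Z$ supported on $\ran\rho$, and $\rho+\epsilon Z$ is a twin for small $\epsilon\neq0$.

Now let $c>r$. Let $P$ be the cone of positive semidefinite matrices of rank at most $r$ supported on $K(\rho)$. Its rank-$r$ part is a real manifold of dimension $N_c$. Let $F$ be the image under $\Phi$ of all Hermitian matrices supported on $K(\rho)$. Taking Hermitian parts in Lemma~2 shows that $\Phi:P\to F$ is a submersion at $\rho$. If $\dim F<N_c$, the fiber through $\rho$ has positive dimension and we are done. So assume $\dim F=N_c$.

The map $\Phi:P\to F$ is proper, because it records the trace. Let $F_0$ be the image of the elements of $P$ of rank less than $r$. It is closed and semialgebraic, of codimension at least $2(c-r)+1\ge3$. Thus $F\setminus F_0$ is connected, and over it $\Phi$ is a proper map between manifolds of equal dimension. Its degree modulo $2$ is zero, since $\Phi(-\rho)$ has no preimage.

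If $\rho$ had no twin, then $\Phi(\rho)$ would lie outside $F_0$ and would be a regular value with exactly one preimage. This is a contradiction.\epf

For a POVM with rational entries, condition (iii) can be decided in randomized polynomial time. Choose $U$ with random Gaussian-integer entries and solve the linear system $HU=0$ in $V$. Then check that the solutions have a common kernel of dimension $r$, and that the matrices $U^\dagger E_\mu U$ span a space of dimension $r^2$. By Cramer's rule, all ranks involved take their general values outside the zero set of a nonzero polynomial of degree $O(d^3)$. By the Schwartz--Zippel lemma, integers of size $O(d^3)$ give the correct answer with probability at least $2/3$.

To see how the test contains the Schur-complement argument, take Example~1 of Ref.~\cite{BDK}. It measures the trace and the blocks $A$ and $B$ of
\begin{equation}
\rho=\begin{pmatrix}A&B^\dagger\\ B&C\end{pmatrix},
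\end{equation}
where $A$ is $r\times r$. Let $T=(-BA^{-1},\,I)$. Then $H=T^\dagger T$ belongs to $V$ and has kernel $\ran\rho$. A matrix supported on $\ran\rho$ is determined by its upper left block, so (iii) holds. For a state $\sigma$ with the same $A$ and $B$, the number $\tr(H\sigma)$ is the trace of the Schur complement $\sigma/A$.

\section{Rank-$r$ complete POVMs: The role of time reversal}\label{sec:class}

Theorem~1 decides each case by a computation. For POVMs that detect rank $r$, the outcome can be given in closed form.

\stm{Theorem~2}{Suppose that a POVM detects rank $r$. Then $m\ge r(2d-r)$, and the POVM fails to be rank-$r$ complete if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $m=r(2d-r)$;
\item[(b)] $r=1$ and the POVM is real.
\end{enumerate}}

The idea is as follows. If the POVM is incomplete, then $\cR$ is swept out by $c\times c$ blocks, and on each block the measurement has one outcome too few. We sum a characteristic class over the solutions of the measurement equations. The sum can be evaluated inside a single block or in the whole of $\cR$, and the two answers agree only when $c=d$. This argument needs $c\ge r+2$. Time reversal appears in the remaining case $c=r+1$.

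\subsection{A characteristic number}

Cohomology has rational coefficients. We use standard facts on Schubert classes, cycle classes and correspondences from Ref.~\cite{Fulton}, Chapters 14, 16 and 19. Recall also that deleting a closed subvariety of complex codimension at least $3$ from a complex manifold does not change $H^4$.

Let $Y_k$ be the projective variety of nonzero $k\times k$ matrices of rank at most $r$. It has dimension $N_k-1$. Let $Y_k^0$ be its part of rank exactly $r$, and assume $k\ge r+2$. On $Y_k^0$ we have the hyperplane class $h$ and the second Chern class
\begin{equation}
\alpha=c_2\bigl(\C^k/\ran X\bigr)\in H^4(Y_k^0).
\end{equation}
Let $S$ be any two-dimensional linear section of $Y_k$ contained in $Y_k^0$, and put
\begin{equation}
\kappa_k=\int_S\alpha\,\Big/\!\int_Sh^2 .
\end{equation}

\stm{Lemma~3}{For $r+2\le c\le d$, the inclusion of a $c\times c$ block induces an isomorphism $H^4(Y_d^0)\to H^4(Y_c^0)$ that preserves $\alpha$ and $h^2$. Moreover, with $q=k-r$,
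\begin{equation}\label{eq:kappa}
\kappa_k=\binom{r+1}{2}\frac{q-1}{2(2q-1)},
\end{equation}
which is strictly increasing in $k$.}

\pf Let $F_k$ be the space of $k\times r$ matrices of rank $r$. It is $2(k-r)$-connected. The map $(A,B)\mapsto[AB^T]$ makes $F_k\times F_k$ a principal bundle over $Y_k^0$ with group $G=GL_r\times\C^*$. Hence $H^4(BG)\to H^4(Y_k^0)$ is an isomorphism when $k-r\ge2$. These maps are compatible with the inclusion of a block. On a block, the bundle $\C^d/\ran X$ is the sum of $\C^c/\ran X$ and a trivial bundle. This proves the first claim.

Let ${\cal S}$ and ${\cal Q}$ be the tautological subbundle and quotient bundle on the Grassmannian of $r$-planes in $\C^k$. The projective bundle $\PP({\cal S}^{\oplus k})$ maps onto $Y_k$, isomorphically over $Y_k^0$. The pushforward of $\sum_ih^i$ to the Grassmannian is $c({\cal Q})^k$. By the Cauchy identity this equals $\sum_\lambda s_\lambda(1^k)\,\sigma_\lambda$, where $s_\lambda$ is a Schur polynomial and $\sigma_\lambda$ a Schubert class. Since $\alpha=\sigma_2$, duality of Schubert classes gives
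\begin{equation}
\int_Sh^2=s_{(q^r)}(1^k),\qquad \int_S\alpha=s_{(q^{r-1},\,q-2)}(1^k).
\end{equation}
In Weyl's formula $s_\lambda(1^k)=\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$, the two partitions differ only in the factors involving $\lambda_r$. Therefore
\begin{equation}
\kappa_k=\prod_{i=1}^{r-1}\frac{i+2}{i}\ \prod_{l=1}^{q}\frac{q+l-2}{q+l},
\end{equation}
and the products telescope to Eq.~\eqref{eq:kappa}.\epf

\subsection{Proof of Theorem 2}

Write $Y=Y_d$. The map $\Phi$ induces a linear projection $\varphi:Y\to\PP^{m-1}$. Its center $\PP(\cW)$ misses $Y$, so $\varphi$ is a finite morphism. In particular $m\ge N_d$.

In case (a), $\varphi$ is surjective. So $\Sigma(X)=0$ for general $X$ and $c=d>r$, and the POVM is incomplete by Theorem~1. In case (b), $\psi$ and $\bar\psi$ have the same probabilities in the real basis, and they are different states for almost every $\psi$.

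Conversely, suppose that the POVM is incomplete. By Theorem~1 a general block meets $\cW$ nontrivially, so detection implies $c>r$.

Since $\varphi$ is finite, there is a dense open set $Y_g\subseteq Y$, which is a union of fibers, with three properties: its points are regular, Lemma~1 holds at each of them, and $\varphi:Y_g\to\varphi(Y_g)$ is an unramified covering. Let $D$ be the degree of this covering. Fix $[X]\in Y_g$, and put
\begin{equation}
\cB=\cB(X),\qquad \Lambda=\PP(\cR\cap\cB)\cong Y_c .
\end{equation}
Lemma~2 and finiteness give $\dim\Phi(\cB)=N_c$. Thus $\varphi$ maps $\Lambda$ {\em onto} the projective space $\PP(\Phi(\cB))$, and
\begin{equation}\label{eq:WB}
\dim(\cW\cap\cB)=(c-r)^2 .
\end{equation}
By Lemmas~1 and~2, the whole fiber of $\varphi$ through a point of $\Lambda\cap Y_g$ lies in $\Lambda$. Hence
\begin{equation}\label{eq:D}
D=\deg(\varphi|_\Lambda)=\deg Y_c .
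\end{equation}
If $c=d$, then $m=\dim\Phi(\cB)=N_d$, which is case (a). Assume from now on that $r<c<d$.

\medskip\noindent{\em Step 1: $c=r+1$.}
Suppose instead that $c\ge r+2$. Let $\Gamma\subseteq Y\times Y$ be the closure of
\begin{equation}
\{(x,y)\in Y_g\times Y_g:\ \varphi(x)=\varphi(y)\}.
\end{equation}
It has pure dimension $\dim Y$, and its two projections $p_1,p_2$ to $Y$ are finite. Let $Y'$ be obtained from $Y_d^0$ by deleting $p_1(p_2^{-1}(Y\setminus Y_d^0))$, a closed set of codimension at least $5$. Over $Y'$, the cycle $\Gamma$ is a finite correspondence between the manifolds $Y'$ and $Y_d^0$. It defines a class
\begin{equation}
\theta=p_{1*}\,p_2^*\,\alpha\ \in\ H^4(Y')=H^4(Y_d^0).
\end{equation}

We first restrict $\theta$ to the block. The manifold $\Lambda^0=\Lambda\cap Y_d^0$ is locally cut out in $Y_d^0$ by as many equations as its codimension. So every component of $p_1^{-1}(\Lambda^0)$ has dimension at least $\dim\Lambda$. By finiteness, every component dominates $\Lambda$, and is the closure of its part over $\Lambda\cap Y_g$. Over that set $p_1$ is unramified, and $\Gamma$ consists of all pairs $(x,y)$ with $y\in\Lambda$ and $\varphi(x)=\varphi(y)$. It follows that $p_1^{-1}(\Lambda^0)\subseteq\Lambda\times\Lambda$, and that the cycle $\Gamma$ restricts over $\Lambda^0$, with multiplicity one, to the fiber product of $\varphi|_\Lambda$ with itself.

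Delete $\varphi(\Lambda\setminus\Lambda^0)$ from $\PP(\Phi(\cB))$ and call the remainder $\PP'$. Let $\Lambda'$ be its preimage in $\Lambda$. The sets removed from $\PP(\Phi(\cB))$ and from $\Lambda$ have codimension $2(c-r)+1\ge5$. By the preceding paragraph, $\Lambda'\subseteq Y'$ and
\begin{equation}
\theta|_{\Lambda'}=\varphi^*\varphi_*\bigl(\alpha|_{\Lambda'}\bigr),
\end{equation}
where $\varphi$ here denotes the finite map $\Lambda'\to\PP'$. The group $H^4(\PP')$ is spanned by the square of the hyperplane class, so $\varphi_*\alpha$ is a multiple of this square. The preimage of a general plane is a linear section of $\Lambda$. Evaluating on such a plane and using Eq.~\eqref{eq:D}, we find that the multiple is $D\kappa_c$. By Lemma~3, restriction to $\Lambda'$ is injective on $H^4$. Therefore
\begin{equation}\label{eq:local}
\theta=D\kappa_c\,h^2\quad\text{on all of } Y'.
\end{equation}

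Next we evaluate $\theta$ globally. Let $S\subseteq Y$ be the preimage under $\varphi$ of a general linear subspace of codimension $\dim Y-2$. It is a two-dimensional linear section of $Y$ contained in $Y'$, and it is a union of fibers. Hence $p_1^{-1}(S)=p_2^{-1}(S)$. Every component of this surface meets $Y_g\times Y_g$, and $p_2$ maps the surface onto $S$ with degree $D$. So
\begin{equation}\label{eq:global}
\int_S\theta=D\int_S\alpha=D\kappa_d\int_Sh^2 .
\end{equation}
Equations~\eqref{eq:local} and~\eqref{eq:global} give $\kappa_c=\kappa_d$. This contradicts Lemma~3, because $c<d$.

\medskip\noindent{\em Step 2: $r=1$.}
We now have $c=r+1$. By Eq.~\eqref{eq:WB}, a general block meets $\cW$ in a line. By detection this line is spanned by a matrix of rank $r+1$, which determines the block. We obtain a rational map $Y\dashrightarrow\PP(\cW)$ whose general fiber is dense in a variety $\Lambda$. The closure $M$ of its image is irreducible, of dimension
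\begin{equation}
N_d-N_{r+1}=2r(d-r-1).
\end{equation}
Every matrix in $M$ has rank at most $r+1$, and so exactly $r+1$ by detection.

We use a theorem of Bruns~\cite{Bruns}. If a $d\times d$ matrix over a Noetherian ring has all minors of size $k+1$ equal to zero, and its minors of size $k$ generate a proper ideal, then this ideal has height at most $2(d-k)+1$. Apply it with $k=r+1$ to the coordinate ring of the cone over $M$. The minors of size $r+1$ vanish together only at the origin, so $\dim M\le2(d-r-1)$. Since $d>r+1$, this forces $r=1$.

\medskip\noindent{\em Step 3: the POVM is real.}
Now $Y=\PP^{d-1}\times\PP^{d-1}$, and $\Lambda$ is a quadric surface, so $D=2$. A quadratic extension of function fields is Galois, and $Y$ is the normalization of $\varphi(Y)$ in $\C(Y)$. Hence the exchange of the two sheets extends to an automorphism $\tau\neq{\rm id}$ of $Y$. Every automorphism of $\PP^{d-1}\times\PP^{d-1}$ is induced by a linear map
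\begin{equation}
\tau(X)=AXA'\qquad\text{or}\qquad\tau(X)=AX^TA',
\end{equation}
with $A$ and $A'$ invertible. On rank-one matrices, $\Phi(\tau X)$ and $\Phi(X)$ are nonzero and proportional. Their ratio is a regular function on $Y$, hence constant. After rescaling, $\Phi\circ\tau=\Phi$ on all matrices.

Consider the first form, and let $A\xi=a\xi$ with $\xi\neq0$. Then $\Phi(\xi\eta^\dagger(aA'-I))=0$ for every $\eta$, so detection gives $aA'=I$. Now $\Phi((a^{-1}A-I)X)=0$ for every rank-one $X$, so $A=aI$. This makes $\tau$ the identity, which is excluded.

In the second form, $\Phi\circ\tau=\Phi$ says that $A'HA=H^T$ for all $H\in V$. Taking $H=I$ gives $A'=A^{-1}$. Thus $HA=A\bar H$ for all $H\in V$, and the antilinear map $J\psi=A\bar\psi$ commutes with $V$. So do $AA^\dagger$ and $J^2$. Detection implies that $V$ has no nontrivial invariant subspace, so both are scalars by Schur's lemma. After rescaling, $J$ is antiunitary and $J^2=\pm I$.

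If $J^2=-I$, then for all $H\in V$ and all $\xi$,
\begin{equation}
\langle J\xi|H\xi\rangle=\langle JH\xi|J^2\xi\rangle=-\langle HJ\xi|\xi\rangle=-\langle J\xi|H\xi\rangle .
\end{equation}
This puts $\ket{\xi}\bra{J\xi}$ in $\cW$, contrary to detection. Hence $J^2=I$, which is case (b).\epf

\subsection{Phase retrieval}

Vectors $v_1,\dots,v_n\in\C^d$ have the {\em complement property} if, however they are split into two sets, one of the sets spans $\C^d$. Call them {\em essentially real} if in some basis, not necessarily orthonormal, each is a multiple of a real vector.

\stm{Corollary~1}{Let $d\ge2$ and let $v_1,\dots,v_n$ have the complement property. The numbers $|\langle v_\mu|\psi\rangle|$ determine almost every $\psi\in\C^d$ up to phase if and only if the matrices $\ket{v_\mu}\bra{v_\mu}$ span a space of dimension at least $2d$ and the vectors are not essentially real. If $n\ge2d+1$ and any $d$ of the vectors are independent, then the complement property holds, and the first of these two conditions follows from the second.}

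\pf Apply $(\sum_\mu\ket{v_\mu}\bra{v_\mu})^{-1/2}$ to all the vectors. This gives a rank-one POVM, which is real exactly when the vectors are essentially real. The equations $\langle a|v_\mu\rangle\langle v_\mu|b\rangle=0$ say that the vectors lie in $a^\perp\cup b^\perp$. So detection of rank $1$ is the complement property, and Theorem~2 gives the first claim.

Now let $n\ge2d+1$, with any $d$ vectors independent. The complement property is clear. Suppose that the span has dimension $2d-1$. We show that the vectors are essentially real; see Ref.~\cite{MZ} for a stronger result in coding theory.

Let $L=\{(\langle v_\mu|\psi\rangle)_\mu:\psi\in\C^d\}\subseteq\C^n$. The coordinatewise products $\xi\bar\eta$, with $\xi,\eta\in L$, span a space $\Pi$ of dimension $2d-1$. For a set $Q$ of $d-1$ indices, choose $\xi\in L$ vanishing exactly on $Q$. The space $\Pi$ projects onto $\C^Q$, so its elements vanishing on $Q$ form a space of dimension $d$. This space contains the $d$-dimensional spaces $\xi\bar L$ and $\bar\xi L$, which are therefore equal. Thus, on the coordinates outside $Q$, we have $\bar L=tL$ with $t=\bar\xi/\xi$.

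On the first $d+1$ coordinates, $L$ is a hyperplane whose equation has no zero coefficient. This determines $t$ there, once we normalize $t_1=1$. Since $n\ge2d+1$, we can choose $Q$ to avoid these coordinates and any one further coordinate. An element of $L$ or $\bar L$ is determined by its first $d$ coordinates, so the identities combine to give $\bar L=tL$ on all of $\C^n$, with $|t_\mu|=1$. If $s_\mu^2=t_\mu$, then $sL$ is closed under complex conjugation and has a real basis. This says that the vectors are essentially real.\epf

\section{Tomography in the presence of calibration errors}\label{sec:noise}

The POVM realized in a laboratory differs slightly from its design. The two notions in Definition~1 respond to this differently. Below we compare POVMs with the same number $n$ of outcomes.

\stm{Proposition~1}{(a) If a POVM detects rank $r$ and is rank-$r$ complete, then all sufficiently close POVMs are rank-$r$ complete.
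(b) Suppose that some state of rank at most $r$ has the same probabilities as another state. Then there are arbitrarily close POVMs that are not rank-$r$ strictly-complete.}

\pf (a) Detection is an open condition because $Y_d$ is compact. The condition $m>N_d$ is open. The real POVMs form a closed set, because the unitary group is compact. Apply Theorem~2.

(b) The difference of the two states gives a nonzero traceless Hermitian $Z\in\cW$ with at most $r$ negative eigenvalues. Raise its zero eigenvalues slightly, and lower a negative one to preserve the trace. This gives an invertible traceless $Z'$ with at most $r$ negative eigenvalues. Put
\begin{equation}
E_\mu'=(1-\delta)\Bigl[E_\mu-\frac{\tr(E_\mu Z')}{\tr(Z'^2)}Z'\Bigr]+\frac{\delta}{n}I .
\end{equation}
For small $\delta>0$, and $Z'$ close enough to $Z$, this is a POVM close to the given one. Its kernel contains $Z'$.

The rank-$r$ states $\rho$ for which $Z'$ is positive definite on $\ker\rho$ form a nonempty open set. For such a state, the Schur complement of $\rho+tZ'$ with respect to its block on $\ker\rho$ is $\rho|_{\ran\rho}+O(t)$. Hence, for small $t>0$, $\rho+tZ'$ is a second state with the same probabilities.\epf

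So strict-completeness can survive all small calibration errors only if its failure set is empty. For pure states this requires $4d-O(\log d)$ outcomes~\cite{HMW}. The next section shows that rank-$1$ completeness can survive them with $2d$ outcomes.

\section{Construction of rank-$r$ complete POVMs}\label{sec:examples}

Any $m$-dimensional real space of Hermitian matrices containing $I$ is the span of a POVM with $m$ outcomes~\cite{HMW}. It is therefore enough to list the measured quantities.

\subsection{Example 1}

Measure the first $r$ moments of every diagonal of the density matrix,
\begin{equation}\label{eq:moments}
\sum_a a^j\rho_{a,a+k},\qquad 0\le j<r,\quad |k|<d .
\end{equation}
Constraints of this kind come from rank-metric codes~\cite{Roth}. The corresponding space of matrices is closed under adjoints and contains $I$. Its dimension is $\sum_k\min(r,d-|k|)=r(2d-r)$.

This POVM detects rank $r$. Let $X\neq0$ lie in $\cW$, and take the largest $k$ for which its $k$th diagonal is nonzero. By the Vandermonde determinant, this diagonal has at least $r+1$ nonzero entries. They form the diagonal of a triangular submatrix, so $X$ has rank greater than $r$.

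By Theorem~2 the POVM is incomplete. For $r\ge2$, adding {\em any one} observable outside its span makes it rank-$r$ complete. For $r=1$, the only time reversal commuting with the POVM is $\psi_a\mapsto\bar\psi_{d-1-a}$, up to phase, by Schur's lemma. Any observable that does not commute with this map then suffices.

In particular, Eq.~\eqref{eq:moments} together with the single element $\rho_{0,0}$ is rank-$r$ complete for every $r<d$, and remains so under small calibration errors. It has $r(2d-r)+1$ outcomes. No rank-$r$ complete POVM has fewer. Indeed, Lemma~1 and Theorem~1 show that a complete POVM has $\dim\Phi(\cR)=N_d$ and $\Sigma(X)\ne0$.

\subsection{Example 2}

Let $p\ge3$ be prime. By Chebotar\"ev's theorem, every square submatrix of the $p\times p$ Fourier matrix is invertible~\cite{Tao}.

First take $d=p$ and measure position and momentum, that is, the computational and Fourier bases. Any $d$ of these $2d$ vectors are independent, so the POVM detects rank $1$. It has $m=2d-1$ and is incomplete, in agreement with Ref.~\cite{Flammia}. It is not real. A time reversal fixing each position projector has the form $\psi_x\mapsto t_x\bar\psi_x$. To fix each momentum projector it would need $t_x\propto e^{4\pi{\rm i}kx/p}$ for every $k$, which is impossible. By Theorem~2, the position and momentum distributions, together with the expectation value of any one observable outside their span, determine almost every pure state among pure states.

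Next fix a support $S\subseteq\mathbb{Z}_p$ with $2\le|S|\le(p-1)/2$, and measure only the Fourier magnitudes of a complex signal supported on $S$. The second part of Corollary~1 applies with $d=|S|$ and $n=p$. Here $L$ is spanned by the characters with frequencies in $S$. If the vectors are essentially real, then $\bar L=tL$ for some $t$, and any frequency $a$ occurring in $t$ satisfies $a+S=-S$. Conversely, if $-S$ is a translate of $S$, the reflected conjugate signal has the same magnitudes.

Hence almost every complex signal supported on $S$ is determined up to phase, among such signals, if and only if $-S$ is not a translate of $S$. Related uniqueness statements for real signals, in which the support may be unknown, were conjectured by Bendory and Edidin~\cite{BE}.

\section{Summary and Conclusions}\label{sec:concl}

Among states of rank at most $r$, a POVM determines either almost every state of rank $r$ or almost none, and linear algebra at one random state tells which. If the POVM detects rank $r$, the answer depends only on its number of independent outcomes and, for pure states, on whether it has a time-reversal symmetry. This replaces the usual genericity assumption on the measurement by explicit conditions.

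The classification does not cover POVMs that miss some matrix of rank at most $r$. These include every POVM that is insensitive to some off-diagonal entry, as is typical in element probing. Theorem~1 decides each such case, but we do not have a list of the possible failures. We have also not characterized strict-completeness. Finally, our results concern uniqueness from exact probabilities. They give neither error bounds nor an efficient reconstruction of the state.

\end{document}
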